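# Sequential prediction under log-loss against sources with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth $d$-parameter class, the minimax regret under log-loss is the capacity $C_n$ when the data come from the class, and $C_n+\frac d2+o(1)$ when they form an individual sequence. Feder and Polyanskiy showed, for the Gaussian location class, that arbitrary iid data cost only $C_n+o(1)$. We ask how much memory a source needs to be harder than that, and find that the regret rises in discrete steps. Against all hidden Markov sources with $n^\sigma$ states it equals, up to $o(1)$, $C_n$ for $\sigma<\frac12$, $C_n+\frac12$ for $\frac12<\sigma<1$, and $C_n+\frac d2$ for $\sigma\ge1$. This holds for every regular parametric class on any alphabet, with no mixing or moment conditions on the source. The proof rests on a rigidity theorem: a source with few states whose output passes for iid cannot suppress the fluctuations of its own sum. For Markov sources of growing order on a finite alphabet we also find the regret up to $o(1)$. There the transition occurs at order $2\log n$ divided by the collision entropy.

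## 1 Introduction

We study the value of the game
$$F_n(\Theta,\Phi_n)=\inf_q\ \sup_{P\in\Phi_n}\ \sup_{\theta\in\Theta}\ \mathbb E_{Y^n\sim P}\left[\log\frac{f_\theta^n(Y^n)}{q(Y^n)}\right].$$
Here $\{f_\theta\}$ is a class of densities on a $\sigma$-finite space $(\mathcal Y,\mu)$, the predictor $q$ is a density on $\mathcal Y^n$, and $\Phi_n$ is the set of laws that may generate the data. When $\Phi_n$ is the model itself, the value is the capacity $C_n$. When $\Phi_n$ contains every law, it is Shtarkov's individual-sequence regret $\Gamma_n$.

Feder and Polyanskiy (2021) considered the set of all iid laws. For the Gaussian location class they proved that the resulting regret $F_n^{(PAC)}$ is $C_n+o(1)$, although $\Gamma_n=C_n+\frac d2+o(1)$. They also noted that exchangeable data already cost $\Gamma_n$. Thus a wrong marginal is free, while dependence can be as costly as an adversary. This paper determines how much dependence it takes.

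**Notation.** Logarithms are natural. We write $f^n_\theta(y^n)=\prod_t f_\theta(y_t)$ and $P_\theta=f_\theta\,d\mu$. The KL divergence is $D(\cdot\|\cdot)$, convergence in law is $\Rightarrow$, and $\mathbb E[A;\mathcal A]=\mathbb E[A1_{\mathcal A}]$. Always $G\sim\mathcal N(0,I_d)$. The constants $C,c>0$ do not depend on $n$ and may change between lines. A predictor for which an expectation above is undefined has regret $+\infty$.

### 1.1 Defining regret for sources with memory

We call the class **regular** if $\Theta\subset\mathbb R^d$ is compact with positive Lebesgue measure and the following hold on an open set containing $\Theta$:

- The $f_\theta$ are positive and the $P_\theta$ are distinct.
- For every $y$, the map $\theta\mapsto\log f_\theta(y)$ is continuously differentiable, with gradient $s_\theta(y)$.
- The Fisher information $J_\theta=\mathbb E_\theta[s_\theta s_\theta^\top]$ is continuous and nonsingular.
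- $\sup_\theta\mathbb E_\theta\|s_\theta\|^p<\infty$ for some $p>\max(d,2)$.

Examples are the Gaussian and Cauchy location classes, and minimal exponential families with $\Theta$ in the interior of the natural parameter space. Put
$$I_n=\frac d2\log\frac n{2\pi e}+\log\int_\Theta\sqrt{\det J_\theta}\,d\theta .$$

An **$S$-state source** has a hidden state $X_t\in\{1,\dots,S\}$. The law of $X_0$ is arbitrary. Given the past, $(Y_t,X_t)$ is drawn from a kernel $\mathsf K(\cdot\,|X_{t-1})$ that does not depend on $t$. Nothing else is assumed: the chain may be reducible or periodic, and the emissions may be singular or heavy-tailed.

Let $F_n^{(S)}$ be the regret against all $S$-state sources. One state gives the iid laws, and $n$ states can emit any prescribed sequence. Hence
$$C_n\le F_n^{(PAC)}=F_n^{(1)}\le F_n^{(2)}\le\dots\le F_n^{(n)}=\Gamma_n .$$
Our main result says that this chain has at most three plateaus.

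**Theorem 1.** *For a regular class, $C_n=I_n+o(1)$, and for every fixed $\epsilon>0$,*
$$F_n^{(S_n)}=C_n+o(1)+\begin{cases}0,& S_n\le n^{1/2-\epsilon},\\[2pt] 1/2,& \sqrt n\ll S_n\le n^{1-\epsilon},\\[2pt] d/2,& S_n\ge n.\end{cases}$$
*A single sequence of predictors attains all three values.*

The case $S_n=1$ contains the Gaussian theorem of Feder and Polyanskiy. Its conclusion turns out to survive polynomially many hidden states, even if they never mix. The first jump is half a nat in every dimension, and the other $(d-1)/2$ nats all arrive at the exponent $1$.

Here is a heuristic explanation. Write
$$W_\theta=(nJ_\theta)^{-1/2}\sum_{t\le n}s_\theta(Y_t).$$
Shtarkov's predictor has regret about $\Gamma_n-\frac12\mathbb E\|W_\theta\|^2$ against $\theta$, and $\mathbb E\|W_\theta\|^2=d$ under the model. So a source gains half a nat for each coordinate of $W_\theta$ that it holds near zero. It must do this while looking iid, since the learner can bet on any visible anomaly. A counter with about $\sqrt n$ values can hold one coordinate. Two counters need about $n$ states, which is enough to store the whole sequence.

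The difficulty is to show that no mechanism beats counting. This is our second result. Define the Huber function
$$\rho_\lambda(x)=\sup_{\|a\|\le\lambda}\left\{a^\top x-\tfrac12\|a\|^2\right\}.$$
It is $\lambda$-Lipschitz and satisfies $0\le\rho_\lambda(x)\le\frac12\|x\|^2$.

**Theorem 2.** *Let $r\in\{0,1\}$ and $\sigma<\frac{r+1}2$, and fix a ball in $\mathbb R^d$. For each $n$, let $\nu_n$ be a law on this ball with mean $0$ and covariance $I_d$. Let $U=U_n$ take finitely many values. Suppose that, given $U$, the vectors $Z_1,Z_2,\dots$ lie in the ball and come from a source with at most $n^\sigma$ states. If*
$$\sup_nD(P_{Z^n}\|\nu_n^{\otimes n})<\infty,$$
*then $W=n^{-1/2}\sum_{t\le n}Z_t$ satisfies, for all functions $h_n$ and all $\lambda\ge1$,*
$$\liminf_n\ \mathbb E\,\rho_\lambda\big(W-h_n(U)\big)\ \ge\ \frac{d-r}2-c_d\lambda^{-2/3},\tag{1}$$
*where $c_d$ depends only on $d$. In particular, $\liminf_n\mathbb E\operatorname{tr}\operatorname{Cov}(W|U)\ge d-r$.*

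Only the mixture over $U$ is required to resemble an iid sequence. The individual sources may be far from iid.

Our last result concerns sources whose memory is visible. A **Markov source of order $k$** draws its first $k$ letters from an arbitrary law. It draws each later letter from one fixed kernel, given the preceding $k$ letters. Let $H_2(\theta)=-\log\sum_yP_\theta(y)^2$ be the collision entropy.

**Theorem 3.** *Let the class be regular and $\mathcal Y$ finite. Let $\Phi_n$ consist of all Markov sources of order $k_n$, where $k_n/\log n\to\kappa\in[0,\infty)$. If $\{\theta\in\Theta:\kappa H_2(\theta)=2\}$ has Lebesgue measure zero, then*
$$F_n(\Theta,\Phi_n)=\frac d2\log\frac n{2\pi e}+\log\int_\Theta e^{\frac d2 1\{\kappa H_2(\theta)>2\}}\sqrt{\det J_\theta}\,d\theta+o(1).$$

The regret is therefore $C_n+o(1)$ for $\kappa<2/\max H_2$ and $\Gamma_n+o(1)$ for $\kappa>2/\min H_2$. In between, the parameters of high collision entropy become adversarial first.

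**Structure of the paper.** Section 1.2 gives context. Section 2 derives Theorem 1 from Theorem 2, which is proved in Section 3. Appendix A collects facts about regular classes, Appendix B proves Theorem 3, and Appendix C lists open questions.

### 1.2 Motivation and literature

**Motivation.** Data to be compressed or predicted are seldom independent, even when the benchmark is a memoryless model. Finite-state and Markov sources are the standard ways to grade dependence in universal coding. It is natural to ask where along these two scales the well-specified theory stops giving the right answer. Because $C_n$ and $\Gamma_n$ differ by a constant, the question is meaningful only at $o(1)$ precision.

**Literature.** The expansions of $C_n$ and $\Gamma_n$ are classical (Shtarkov, 1987; Clarke and Barron, 1994; Rissanen, 1996). We recover them under our assumptions. The misspecified game was studied for restricted sets $\Phi_n$ by Takeuchi and Barron (1998). Its dual is a penalized capacity (Feder and Polyanskiy, 2021; Painsky and Feder, 2021). Vituri and Feder (2026) extend this to batch and supervised problems, and argue that the regret is governed mainly by $\Theta$ and not by $\Phi_n$. Our theorems show how far that principle extends to dependent data. Atteson (1999) analyzes Bayes mixtures under a fixed mixing source. We know of no earlier evaluation of the minimax regret for the sets $\Phi_n$ in Theorems 1 and 3.

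Memory lower bounds are well developed for machines that *read* iid data; see Hellman and Cover (1970), Braverman, Garg and Woodruff (2020), and the survey of Berg, Ordentlich and Shayevitz (2023). Theorem 2 concerns a machine that *writes* the data. Its state may encode future outputs as well as past ones, so the outputs need not be a martingale difference sequence given the state.

Several ingredients are borrowed. Modifying a code so that it profits from atypical sequences is a device of Takeuchi and Barron (2024). The Gaussian integral in Lemma 6 is the Wills functional, whose role in coding is developed by Mourtada (2023). Lemma 9 follows the approach of Ibragimov and Has'minskii (1981). Section 3 sums information over scales, in the spirit of the local entropy averages of Hochman and Shmerkin (2012). The length $2\log n/H_2$ is that of the longest match between two random strings (Arratia and Waterman, 1985). Gagie (2010) used the fact that a string with no repeated word is the output of a deterministic Markov source.

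## 2 Proof of Theorem 1

### 2.1 Lower bounds

The following lemma makes precise the gain of half a nat per coordinate.

**Lemma 4.** *Let $\Phi_n$ contain every $P_\theta^{\otimes n}$, and let $r:\Theta\to\{0,\dots,d\}$ be constant near almost every point. For $\delta\in(0,1)$ put $A_\theta=\{x\in\mathbb R^d:|x_1|,\dots,|x_{r(\theta)}|<\delta\}$. Suppose that for each $\delta$ there are events $\mathcal A_\theta=\mathcal A_{\theta,n}$, defined measurably in $\theta$ from an iid $P_\theta$ sequence and auxiliary randomness, such that:*

1. *the law of $Y^n$ given $\mathcal A_\theta$ is a finite mixture of members of $\Phi_n$;*
2. *$\mathbb P[\mathcal A_\theta\,\triangle\,\{W_\theta\in A_\theta\}]\to0$ for almost every $\theta$.*

*Then*
$$F_n(\Theta,\Phi_n)\ge\frac d2\log\frac n{2\pi e}+\log\int_\Theta e^{r(\theta)/2}\sqrt{\det J_\theta}\,d\theta-o(1).$$

*Proof.* Whenever $\mathbb P[\mathcal A_\theta]<\frac12\mathbb P[G\in A_\theta]$, replace $\mathcal A_\theta$ by the sure event. Both hypotheses survive, and $\mathbb P[\mathcal A_\theta]$ is now bounded below.

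Draw $\theta$ from the density $\pi\propto e^{r(\theta)/2}\sqrt{\det J_\theta}$ on $\Theta$, and then draw $Y^n$ from its law given $\mathcal A_\theta$. That law has density at most $f_\theta^n/\mathbb P[\mathcal A_\theta]$. Hence, for any predictor $q$ and any conditional density $\psi(\theta|y^n)$,
$$\mathbb E\log\frac{f^n_\theta}{q}\ \ge\ I(\theta;Y^n)+\mathbb E\log\mathbb P[\mathcal A_\theta]\ \ge\ \mathbb E\log\frac{\psi(\theta|Y^n)\,\mathbb P[\mathcal A_\theta]}{\pi(\theta)} .\tag{2}$$

Take the estimators $\tilde\theta,\hat\theta$ of Lemma 10, and let $\psi=(1-\delta)\psi_1+\delta\psi_2$. Here $\psi_1$ is the density of $\hat\theta-(nJ_{\tilde\theta})^{-1/2}G$ conditioned on $G\in A_{\tilde\theta}$, and $\psi_2\propto e^{-\sqrt n\|\theta-\tilde\theta\|}$. The second component gives
$$\log(n^{-d/2}\psi)\ge-C-\sqrt n\|\theta-\tilde\theta\|,$$
and the right side is bounded in $L^2$, uniformly in $\theta$.

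For almost every $\theta$, the vector $(nJ_{\tilde\theta})^{1/2}(\hat\theta-\theta)$ converges in law to $G$ conditioned on $A_\theta$. Also $A_{\tilde\theta}=A_\theta$ with probability tending to one. By Fatou's lemma,
$$\liminf_n\mathbb E\Big[\log\big(n^{-d/2}\psi\,\mathbb P[\mathcal A_\theta]\big)\Big|\theta\Big]\ge\log\frac{(1-\delta)\sqrt{\det J_\theta}}{(2\pi)^{d/2}}-\frac{d-r(\theta)+d\delta^2}2 .$$
Insert this in (2), apply Fatou's lemma in $\theta$, and let $\delta\to0$. ∎

Taking $\mathcal A_\theta=\{W_\theta\in A_\theta\}$ with $r\equiv0$ and with $r\equiv d$ gives
$$C_n\ge I_n-o(1),\qquad\Gamma_n\ge I_n+\tfrac d2-o(1).$$

For the middle plateau, let $\sqrt n\ll S_n\le n$ and choose integers $b=b_n\to\infty$ with $4b^3\sqrt n\le S_n$. Attach a counter and a clock to an iid $P_\theta$ sequence:

- At each step the counter adds the first coordinate of $J_\theta^{-1/2}s_\theta(Y_t)$, rounded randomly and without bias to a neighboring multiple of $1/b$.
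- The clock ticks independently with probability $b/n$ per step. Let $\tau$ be the time of its $b$-th tick.

Let $\mathcal A_\theta$ be the event that the counter stays within $\pm b\sqrt n$ up to time $\tau$ and is within $\pm\delta\sqrt n$ at time $\tau$.

We have $\mathbb E|\tau-n|\le n/\sqrt b$. So the counter at time $\tau$, divided by $\sqrt n$, differs from the first coordinate of $W_\theta$ by $o(1)$ in $L^2$. By Doob's inequality, the range constraint fails with probability $O(b^{-2})$. This verifies hypothesis 2 with $r\equiv1$.

The pair (ticks so far, counter) is a time-invariant chain that ends in one of two absorbing states, success or failure. Let $\phi(x)$ be the probability of success from state $x$. Conditioning on success replaces its kernel by
$$\mathsf K(dy,x'|x)\,\phi(x')/\phi(x)$$
on the states with $\phi>0$. This is again time-invariant, and it has at most $b(2b^2\sqrt n+1)+1\le S_n$ states. So hypothesis 1 holds too, and $F_n^{(S_n)}\ge I_n+\frac12-o(1)$.

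### 2.2 Upper bounds

We first turn Theorem 2 into a bet that the learner can place.

**Lemma 5.** *Let $r,\sigma,\nu_n,\lambda$ be as in Theorem 2, with $\nu_n$ finitely supported, and let $\delta>0$. For large $n$ there is a function $T(z^n)\ge0$ with $\mathbb E_{\nu_n^{\otimes n}}e^T=2$ such that*
$$\mathbb E\big[\rho_\lambda(W-h)+\delta T(Z^n)\big]\ge\frac{d-r}2-c_d\lambda^{-2/3}-\delta\tag{3}$$
*for every $h\in\mathbb R^d$ and every source with at most $n^\sigma$ states and outputs in the support of $\nu_n$.*

*Proof.* The admissible functions $e^T$ form a compact convex set, on which the left side of (3) is continuous and concave. By the minimax theorem, it suffices to achieve (3) on average under each finitely supported prior on pairs (source, $h$).

Given a prior, let $P_{Z^n}$ be the resulting mixture and take $e^T=1+dP_{Z^n}/d\nu_n^{\otimes n}$. Then $\mathbb ET\ge D(P_{Z^n}\|\nu_n^{\otimes n})$. If the averaged inequality failed for infinitely many $n$, these divergences would be at most $d/(2\delta)$, while (1) would be violated. This contradicts Theorem 2. ∎

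Next we build a predictor for one small cube. Fix $\epsilon>0$ and $R\ge\lambda\ge1$. Let $\theta_n\to\theta_0\in\Theta$ and $J=J_{\theta_0}$. Parametrize the cube $\theta_n+n^{-1/2}[0,R]^d$ as
$$\theta_n+(nJ)^{-1/2}h,\qquad h\in\mathcal H=J^{1/2}[0,R]^d .$$
Write $f_h^n,\mathbb P_h,\mathbb E_h$ for the corresponding iid laws. Let $\mathcal H^+$ be the closed $\lambda$-neighborhood of $\mathcal H$.

**Lemma 6.** *There are functions $g_n\ge\sup_{h\in\mathcal H}f_h^n$ such that*
$$\limsup_n\int g_n\,d\mu^{\otimes n}\le(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,\mathcal H^+)^2/2}dx\tag{4}$$
*and, for $r=0,1$,*
$$\mathbb E\log\frac{f_h^n}{g_n}\le-\frac{d-r}2+c_d\lambda^{-2/3}+o(1)\tag{5}$$
*uniformly over $h\in\mathcal H$ and over sources with at most $n^{(r+1)/2-\epsilon}$ states.*

*Proof.* *Quantizing the score.* Fix a small $\delta$. Approximate $J^{-1/2}s_{\theta_0}$ within $\delta$ in $L^2(P_{\theta_0})$ by a simple function whose values all have positive probability. Both $\sqrt{f_\theta}$ and $s_\theta\sqrt{f_\theta}$ are continuous in $L^2(\mu)$, by Scheffé's lemma. So an affine correction yields uniformly bounded functions $\zeta_n$ with two properties. The law $\nu_n$ of $\zeta_n$ under $P_{\theta_n}$ has mean $0$ and covariance $I_d$. For large $n$, $\zeta_n$ is within $O(\delta)$ of $J^{-1/2}s_{\theta_n}$ in $L^2(P_{\theta_n})$.

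Put $Z_t=\zeta_n(Y_t)$ and $W=n^{-1/2}\sum_t Z_t$. If $Y^n$ comes from an $S$-state source, so does $Z^n$. Lemma 5 supplies $T_0$ and $T_1$, for $r=0$ and $r=1$. Now let $\delta=\delta_n\to0$ so slowly that the approximation and (3) remain valid and every atom of $\nu_n$ has mass at least $1/n$.

*The predictor.* Define
$$\Xi=\sup_{h\in\mathcal H}\Big\{\log\frac{f_h^n}{f_0^n}-h^\top W+\tfrac12\|h\|^2\Big\},\qquad\Psi(x)=\sup_{h\in\mathcal H^+}\Big\{h^\top x-\tfrac12\|h\|^2\Big\},$$
$$g_n=f_0^n\exp\big\{\Xi+\Psi(W)+\delta_n(T_0+T_1)\big\}.$$
For $h\in\mathcal H$, the points $h+a$ with $\|a\|\le\lambda$ lie in $\mathcal H^+$. Therefore, for every $y^n$,
$$\log\frac{f_h^n}{g_n}\le-\rho_\lambda(W-h)-\delta_n(T_0+T_1).$$
This gives $g_n\ge f_h^n$. Together with (3), it gives (5).

*The normalization.* By Lemma 9(b), $W\Rightarrow G$ and $\Xi\to0$ in $\mathbb P_0$-probability. Also $\mathbb E_0T_r\le\log2$. Hence $\Xi+\delta_n(T_0+T_1)\le o(1)$ outside an event $\mathcal A_n$ with $\mathbb P_0[\mathcal A_n]\to0$.

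The bound on the atoms forces $\|Z_t\|\le\sqrt{dn}$, so all exponential moments of $W$ are bounded under $\mathbb P_0$. The integral of $g_n$ outside $\mathcal A_n$ is thus at most $\mathbb Ee^{\Psi(G)}+o(1)$, and $\mathbb Ee^{\Psi(G)}$ is the right side of (4).

On $\mathcal A_n$ we use
$$g_n\le\phi\sup_{h\in\mathcal H}f_h^n,\qquad\phi=\exp\{C(1+\|W\|)+\delta_n(T_0+T_1)\}.$$
Every fixed moment of $\phi$ is bounded under $\mathbb P_0$ for large $n$. The law of $Z_1$ under $\mathbb P_h$ has squared Hellinger distance $O(1/n)$ from $\nu_n$. Since the atoms are at least $1/n$, its $\chi^2$-divergence is also $O(1/n)$. As $\phi$ is a function of $Z^n$, Cauchy–Schwarz bounds its moments under $\mathbb P_h$ as well. Lemma 9 now gives
$$\int_{\mathcal A_n}g_n\le C\sup_h\mathbb E_h[\phi^u;\mathcal A_n]^{1/u}\le C\sup_h\mathbb P_h[\mathcal A_n]^{1/(2u)}\to0 .\qquad∎$$

*Completing the proof of Theorem 1.* Fix $\eta>0$ and $\lambda$. The right side of (4) equals $(2\pi)^{-d/2}R^d\sqrt{\det J}\,(1+O(\lambda/R))$, uniformly in $\theta_0$. Choose $R$ large, and take the cubes of the grid of mesh $R/\sqrt n$ that meet $\Theta$.

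For large $n$, each such cube, with corner $\theta'$, has a function $g$ that dominates its likelihoods, satisfies (5) with $\eta$ in place of $o(1)$, and has
$$\int g\le(1+\eta)(2\pi)^{-d/2}R^d\sqrt{\det J_{\theta'}} .$$
Otherwise the corners of the offending cubes would have a convergent subsequence, contradicting Lemma 6.

Let $q$ be the normalized sum of these functions. Since $\Theta$ is compact, the logarithm of the normalizer is at most $I_n+\frac d2+\eta+o(1)$. This bounds the regret of $q$ on every sequence. By (5), its regret against sources with at most $n^{(r+1)/2-\epsilon}$ states is at most
$$I_n+\tfrac r2+c_d\lambda^{-2/3}+2\eta+o(1).$$
Let $\eta\to0$ and $\lambda\to\infty$ slowly. As $C_n\le F_n^{(1)}$, these bounds match all the lower bounds of Section 2.1. ∎

### 2.3 Discussion

**The capacity of $\Phi_n$ does not decide the regret.** The counter sources of Section 2.1 have densities at most $Cf^n_\theta$. They therefore form a family of capacity $O(\log n)$, and yet they raise the regret. Conversely, if $\kappa\log|\mathcal Y|>2$, the Markov sources of Theorem 3 include the point masses at almost all sequences (Appendix B), so their capacity is linear in $n$. They cost nothing extra as long as $\kappa\max H_2<2$.

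**Time invariance is essential.** A one-state source with a time-varying kernel can emit any sequence. In the proof of Theorem 2, time invariance ensures that the current state alone determines the law of the future, even after a random delay.

## 3 Proof of Theorem 2

We reveal the hidden state at widely spaced random times and measure the variance that remains in the output sum. The variance removed belongs to a process determined by the states. At most time scales this process turns out to have Gaussian increments. If their covariance has rank at least $r+1$, the state must carry nearly $(r+1)/2$ more bits each time the scale doubles.

Include $U$ in the state. We then have a single finite chain, and at most $S=n^\sigma$ states are reachable from any state. Write $\Sigma_t=Z_1+\dots+Z_t$.

Call a family of nonnegative variables **a.u.i.** (asymptotically uniformly integrable) if
$$\lim_{b\to\infty}\limsup_n\ \sup\ \mathbb E[A;A>b]=0,$$
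where the inner supremum is over its members with index $n$. Sums and conditional expectations preserve this property.

For iid outputs, Hoeffding's inequality gives $\mathbb E\exp(c\max_{u\le t}\|\Sigma_u\|^2/t)\le2$. Suppose the outputs in a window $(s,s+t]$ have divergence at most $D$ from $\nu_n^{\otimes t}$. The Donsker–Varadhan inequality then gives, for $b\ge0$,
$$\mathbb E\Big(\frac1t\max_{u\le t}\|\Sigma_{s+u}-\Sigma_s\|^2-b\Big)_+\le\frac{D+2e^{-cb}}c .\tag{6}$$

### 3.1 The variance left by the states

Let $\tau_j$ be geometric on $\{1,2,\dots\}$ with mean $2^j$, independent of the source. A **level-$j$ block** is a time interval whose length has this law. For the source started at $x$, let $p_j(x,\cdot)$ be the law of $X_{\tau_j}$. Let $m_j(x,x')$ and $c_j(x,x')$ be the mean and covariance of $\Sigma_{\tau_j}$ given $X_{\tau_j}=x'$. Define
$$v_j(x)=2^{-j}\sum_{x'}p_j(x,x')\,c_j(x,x').$$

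For $i<j$, cut time into level-$i$ blocks with independent lengths. The **skeleton** $x_0,x_1,\dots$ lists the states at their endpoints, but not the times. Given the skeleton, the block sums are independent, with means $m_i(x_{l-1},x_l)$ and covariances $c_i(x_{l-1},x_l)$. Put
$$V_k=\sum_{l\le k}m_i(x_{l-1},x_l).$$

Let $K$ be an independent geometric variable with mean $2^{j-i}$. The first $K$ blocks together form a level-$j$ block. Since $\mathbb P[K\ge k]=2^{j-i}\mathbb P[K=k]$, the law of total covariance gives
$$v_j(x_0)=\mathbb E\big[v_i(x_{K-1})\,\big|\,x_0\big]+2^{-j}\,\mathbb E\big[(V_K-m_j(x_0,x_K))^{\otimes2}\,\big|\,x_0\big],\tag{7}$$
where $z^{\otimes2}=zz^\top$.

**Lemma 7.** *Let $L=L_n\to\infty$ and $S\le2^{\alpha L}$, with $0<\alpha<\frac{r+1}2$. If the first $L^22^L$ outputs have divergence $o(1)$ from iid $\nu_n$, then*
$$\liminf_n\mathbb E\operatorname{tr}v_L(X_0)\ge d-r .$$

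*Proof.* Assume $d>r$, since otherwise there is nothing to prove. Each random time used below is independent of the source and has exponential tails at scale $2^L$. It exceeds $L^22^L$ with probability $e^{-\Omega(L^2)}$. Outputs are bounded, so this event contributes $o(1)$ to second moments of sums.

By (6), the squared norm of a level-$j$ block sum, divided by $2^j$, is therefore a.u.i., uniformly over $j\le L$ and over the starting times we use. The same follows for $2^{-j}\|m_j\|^2$, $2^{-j}\operatorname{tr}c_j$ and $\operatorname{tr}v_j$.

**Step 1: a supermartingale across levels.** Put $t_L=0$. Let the increments $t_{j-1}-t_j$ be independent, each equal to $0$ with probability $\frac12$ and otherwise distributed as $\tau_j$. Set
$$\xi_j=X_{t_j},\qquad\xi_*=X_{t_0+1},\qquad M_j=v_j(\xi_j).$$
If $\varphi_j$ is the generating function of $\tau_j$, then that of $t_{j-1}-t_j$ is $\varphi_j/\varphi_{j-1}$. By telescoping, $t_i-t_j$ is distributed as the total length of $K-1$ level-$i$ blocks, and $t_0+1-t_i$ is distributed as $\tau_i$.

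Thus $\xi_L,\dots,\xi_0,\xi_*$ is a Markov chain. For $i<j$, the triple $(\xi_j,\xi_i,\xi_*)$ has the law of $(x_0,x_{K-1},x_K)$ for a level-$i$ skeleton started at time $t_j$. From now on, skeletons start at $t_j$. By (7), $M_L,M_{L-1},\dots,M_0$ is a supermartingale of positive semidefinite matrices.

Let $u$ range over the sums $e_a+e_b$ of two basis vectors, $a\le b$, and put
$$\beta_j=\mathbb E\operatorname{tr}M_j+\sum_u\mathbb E\big[1-e^{-u^\top M_ju}\big].$$
Each term is bounded and nondecreasing in $j$. Let $w=\lfloor L^{1/3}\rfloor$. Call $j$ **good** if $w\le j\le L-w$ and $\beta_{j+w}-\beta_{j-w}\le1/w$. Only $O(w^2)=o(L)$ levels are not good.

For $i<j$, put $A=u^\top M_ju$ and $A'=u^\top M_iu$. Taylor's formula and the supermartingale property give
$$\mathbb E\big[e^{-\max(A,A')}(A-A')^2\big]\le2(\beta_j-\beta_i).$$
Combining this with the a.u.i. property, along any sequence of good levels we have
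$$\mathbb E\|M_{j\pm w}-M_j\|\to0 .\tag{8}$$
Taking traces in (7), for good $j$ and $j-w\le i<j$ we also have
$$2^{-j}\,\mathbb E\|V_K-m_j(x_0,x_K)\|^2\le1/w .\tag{9}$$

**Step 2: the increments of $V$ are Gaussian.** Take a sequence of good levels $j$ and let $i=j-w$. Take deterministic $k<k'=O(2^w)$ with $(k'-k)2^{-w}\to t>0$. Let $B$ be the sum of the outputs over blocks $k+1,\dots,k'$, divided by $2^{j/2}$. Its conditional mean given the skeleton is
$$B_V=2^{-j/2}(V_{k'}-V_k).$$
Both vectors are bounded in $L^2$ by (6). Pass to a subsequence on which $(M_j,B_V)\Rightarrow(M,B_\infty)$. We claim that
$$M\preceq I_d,\quad\text{and given }M,\quad B_\infty\sim\mathcal N\big(0,t(I_d-M)\big).\tag{10}$$

Given the skeleton, $B-B_V$ is a sum of independent centered vectors with total covariance $2^{-w}\sum_{k<l\le k'}2^{-i}c_i(x_{l-1},x_l)$. The terms $2^{-i}c_i(x_{l-1},x_l)-v_i(x_{l-1})$ are martingale differences with a.u.i. norms, so their average tends to zero in $L^1$. Since $\mathbb P[K=l]\ge c2^{-w}$ for $l\le k'$,
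$$2^{-w}\sum_{l\le k'}\mathbb E\|v_i(x_{l-1})-M_j\|\le C\,\mathbb E\|M_i-M_j\|\to0 .$$
So the total covariance is $tM_j+o_P(1)$. The a.u.i. property gives Lindeberg's condition in probability. Hence, for $\omega\in\mathbb R^d$ and bounded Lipschitz $\phi$,
$$\mathbb E\big[\phi(M_j)e^{\mathrm i\omega^\top B}\big]\to\mathbb E\big[\phi(M)\,e^{\mathrm i\omega^\top B_\infty}\,e^{-t\omega^\top M\omega/2}\big].\tag{11}$$

We now evaluate the same limit in a second way. By (8), we may replace $M_j$ with $M_{j+w}$. Condition on $t_{j+w}$ and on the entire trajectory of the source, which together determine $M_{j+w}$. The conditional expectation $\chi$ of $e^{\mathrm i\omega^\top B}$ is an average over a random window. It depends only on $t_{j+w}$ and the outputs.

This window has length $(t+o_P(1))2^j$, while its starting point is spread at scale $2^{j+w}$. Two independent draws of it are therefore disjoint with probability tending to one. For iid outputs, the central limit theorem thus gives
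$$\mathbb E\chi\to e^{-t\|\omega\|^2/2},\qquad\mathbb E|\chi|^2\to e^{-t\|\omega\|^2},$$
so $\chi\to e^{-t\|\omega\|^2/2}$ in probability. By Pinsker's inequality, the same holds for the actual outputs.

The limit in (11) therefore equals $e^{-t\|\omega\|^2/2}\,\mathbb E\phi(M)$ for every $\phi$. It follows that
$$\mathbb E[e^{\mathrm i\omega^\top B_\infty}|M]=e^{-t\omega^\top(I_d-M)\omega/2},$$
which proves (10).

**Step 3: a small-ball estimate.** Fix $0<\eta<d-r$, an exponent $\alpha'$ with $\alpha<\alpha'<\frac{r+1}2$, and an integer $\ell\ge1$. In the rest of this proof, $C$ does not depend on $\ell$. Define
$$\mathcal E_j=\{\operatorname{tr}M_j\le d-r-\eta\},\qquad\psi(z)=\exp\big(-\|z\|^2/2^{j-\ell+1}\big).$$
If $0\preceq M\preceq I_d$ and $\operatorname{tr}M\le d-r-\eta$, then at least $r+1$ eigenvalues of $I_d-M$ are at least $\eta/d$. For such $M$, (10) gives
$$\mathbb E\big[e^{-2^{\ell}\|B_\infty\|^2/2}\,\big|\,M\big]\le(1+2^\ell t\eta/d)^{-(r+1)/2}\le C(2^\ell t)^{-\alpha'} .$$

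Let $K'$ be an independent copy of $K$. Then $2^{-w}|K-K'|$ converges in law to a standard exponential variable. Moreover $\int_0^\infty t^{-\alpha'}e^{-t}dt<\infty$, because $\alpha'<1$. This is the only place where $r\le1$ is used.

Apply Step 2 conditionally on $K,K'$, along with the portmanteau theorem and Fatou's lemma. Then use (9) to replace $V_K$ and $V_{K'}$. We obtain
$$\limsup_n\mathbb E\big[\psi\big(m_j(x_0,x_K)-m_j(x_0,x_{K'})\big);\mathcal E_j\big]\le C2^{-\alpha'\ell}.$$

Write $\psi(z)=\mathbb E_\omega e^{\mathrm i\omega^\top z}$ with $\omega$ Gaussian. Given the skeleton, the expectation of $\psi$ above is $\mathbb E_\omega|\mathbb E_Ke^{\mathrm i\omega^\top m_j(x_0,x_K)}|^2$. By Jensen's inequality, averaging over the skeleton given $x_0$ inside the modulus can only decrease its mean. So if $x,x'$ are independent draws from $p_j(\xi_j,\cdot)$, then
$$\mathbb E\big[\psi\big(m_j(\xi_j,x)-m_j(\xi_j,x')\big);\mathcal E_j\big]\le C2^{-\alpha'\ell}.\tag{12}$$
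The sequence of good levels was arbitrary, so (12) holds for all good $j$ once $n$ is large.

**Step 4: the information in the state.** Now let $i=j-\ell$, and set
$$\iota_j=-\log p_j(\xi_j,\xi_*)\ge0,\qquad\Delta_j=\iota_j-\iota_i,\qquad\Omega_j=\{t_i\ne t_j\}.$$
The event $\Omega_j$ corresponds to $K\ge2$ and has probability $1-2^{-\ell}$. Given $\Omega_j$ and $\xi_j$, the state $\xi_i$ has law $p_j(\xi_j,\cdot)$, because $K-1$ given $K\ge2$ has the law of $K$.

Given $\xi_j$, $\xi_i$ and $1_{\Omega_j}$, the state $\xi_*$ has law $p_i(\xi_i,\cdot)$. Weighting this law by
$$e^{-\Delta_j}=p_j(\xi_j,\xi_*)/p_i(\xi_i,\xi_*)$$
produces a measure dominated by $p_j(\xi_j,\cdot)$. Consequently $\mathbb Ee^{-\Delta_j}\le1$ for every $j$. For good $j$, (12) gives
$$\mathbb E\big[e^{-\Delta_j-Q_j};\mathcal E_j\cap\Omega_j\big]\le C2^{-\alpha'\ell},\qquad Q_j=\frac{\|m_j(\xi_j,\xi_*)-m_j(\xi_j,\xi_i)\|^2}{2^{i+1}} .\tag{13}$$

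To bound $Q_j$, compare $m_j(x_0,x_K)$ with $V_K$ and, on $\{K\ge2\}$, compare $m_j(x_0,x_{K-1})$ with $V_{K-1}$. Both errors are controlled by (9), and $V_K-V_{K-1}=m_i(x_{K-1},x_K)$. For large $n$ this gives
$$\mathbb E[Q_j;\Omega_j]\le3\cdot2^\ell/w+\tfrac32\,2^{-i}\,\mathbb E\|m_i(\xi_i,\xi_*)\|^2\le C .$$

Let $\mathcal E=\bigcap_{j\le L}\mathcal E_j$. On $\mathcal E\cap\Omega_j$, use $x\ge y-e^{y-x}$ with $x=\Delta_j+Q_j$ and $y=\alpha'\ell\log2$. On $\mathcal E\setminus\Omega_j$, use $\Delta_j\ge-e^{-\Delta_j}$. By (13), for good $j$,
$$\mathbb E[\Delta_j;\mathcal E]\ge\alpha'\ell\log2\cdot\mathbb P[\mathcal E]-C .$$
For the other levels, $\mathbb E[\Delta_j;\mathcal E]\ge-1$.

Sum over $j=\ell,2\ell,\dots,L'$, where $L'=\ell\lfloor L/\ell\rfloor$. The sum of the $\Delta_j$ is at most $\iota_{L'}$. At most $S$ states are reachable from $\xi_{L'}$, so $\mathbb Ee^{\iota_{L'}}\le S$. This implies $\mathbb E[\iota_{L'};\mathcal E]\le\mathbb P[\mathcal E]\log S+1$. Dividing by $L\log 2$ gives
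$$(\alpha'-\alpha)\limsup_n\mathbb P[\mathcal E]\le C/\ell .$$
As $\ell$ is arbitrary, $\mathbb P[\mathcal E]\to0$. The maximal inequality for the nonnegative supermartingale $\operatorname{tr}M_j$ gives
$$\mathbb E\operatorname{tr}M_L\ge(d-r-\eta)\,(1-\mathbb P[\mathcal E]).$$
Since $M_L=v_L(X_0)$ and $\eta$ is arbitrary, the lemma follows. ∎

### 3.2 From variance to the Huber function

**Lemma 8.** *For each $n$, let $B_1,\dots,B_N$ be square-integrable vectors adapted to a filtration $(\mathcal F_l)$, and put*
$$\bar B=N^{-1/2}\sum_{l}\big(B_l-\mathbb E[B_l|\mathcal F_{l-1}]\big).$$
*Suppose that a uniformly chosen $B_l$ has a.u.i. squared norm and converges in law to a vector with fourth moment at most $2d(d+2)$. Then, for integrable $\mathcal F_0$-measurable $h$,*
$$\mathbb E\rho_\lambda(\bar B+h)\ge\tfrac12\mathbb E\|\bar B\|^2-c_d\lambda^{-2/3}-o(1).$$

*Proof.* In this proof $C$ depends only on $d$. Form $\bar B'$ in the same way from the vectors $B_l1\{\|B_l\|\le b\}$. The hypothesis gives $\mathbb E\|\bar B-\bar B'\|^2\le Cb^{-2}+o(1)$, and Burkholder's inequality gives $\mathbb E\|\bar B'\|^4\le Cb^4$.

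Let $a$ be $\bar B'1\{\|\bar B'\|\le\lambda/2\}$ minus its conditional mean given $\mathcal F_0$. Then $\|a\|\le\lambda$, $\mathbb E[a^\top h]=0$, and $\mathbb E\|\bar B'-a\|^2\le Cb^4\lambda^{-2}$. By the definition of $\rho_\lambda$,
$$\mathbb E\rho_\lambda(\bar B+h)\ge\mathbb E\big[a^\top\bar B-\tfrac12\|a\|^2\big]=\tfrac12\mathbb E\|\bar B\|^2-\tfrac12\mathbb E\|\bar B-a\|^2 .$$
Take $b=\lambda^{1/3}$. ∎

*Completing the proof of Theorem 2.* We may assume $\sigma>0$. Choose $\gamma\in(0,1)$ with $\alpha=\sigma/\gamma<\frac{r+1}2$, and set
$$L=\lceil\gamma\log_2n\rceil,\qquad n_1=\lceil n^{(3+\gamma)/4}\rceil,\qquad N=\lfloor(n-2n_1)2^{-L}\rfloor .$$
Cut time into level-$L$ blocks and discard the first. Let $B_1,\dots,B_N$ be the sums over the next $N$ blocks, divided by $2^{L/2}$.

The block endpoints form a Bernoulli process of rate $2^{-L}$. By Chernoff's bound, the last block ends in $[n-3n_1,n-n_1]$ except with probability $\exp(-n^{\Omega(1)})$, and the exception is negligible in $L^2$. Hence (6) gives
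$$W-N^{-1/2}\sum_lB_l\to0\quad\text{in }L^2 .$$

Let $t^*$ be the start of a uniformly chosen block among these $N$. Then $\mathbb P[t^*=t]\le2^{-L}/N=O(1/n)$ for every $t$. Divergence from a product measure is convex, and it is superadditive over disjoint windows. So, conditionally on $t^*\le n-n_1$, the $n_1$ outputs after $t^*$ have divergence $O(n_1/n)=o(1)$ from iid.

Since $n_1\ge L^22^L$ for large $n$, Lemma 7 applies to the source restarted at $t^*$. Also, a uniformly chosen $B_l$ has a.u.i. squared norm and converges in law to $\sqrt E\,G$, where $E$ is an independent standard exponential variable. This limit has fourth moment $2d(d+2)$.

Let $\mathcal F_l$ be generated by the entire skeleton and $B_1,\dots,B_l$. Then $U$ and all the $\mathbb E[B_l|\mathcal F_{l-1}]$ are $\mathcal F_0$-measurable. Thus $W-h_n(U)=\bar B+h+o(1)$ in $L^2$, for an $\mathcal F_0$-measurable $h$. Finally,
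$$\mathbb E\|\bar B\|^2=\mathbb E\operatorname{tr}v_L(X_{t^*})\ge d-r-o(1).$$
Lemma 8 gives (1). The last assertion of the theorem follows by taking $h_n(U)=\mathbb E[W|U]$ and letting $\lambda\to\infty$. ∎

## References

- R. Arratia and M. Waterman. An Erdős–Rényi law with shifts. *Adv. Math.* 55, 1985.
- K. Atteson. The asymptotic redundancy of Bayes rules for Markov chains. *IEEE Trans. Inf. Theory* 45, 1999.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.
- P. Bickel, C. Klaassen, Y. Ritov and J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press, 1993.
- M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- B. Clarke and A. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* 41, 1994.
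- M. Feder and Y. Polyanskiy. Sequential prediction under log-loss and misspecification. *COLT*, 2021. arXiv:2102.00050.
- T. Gagie. Bounds from a card trick. arXiv:1011.4609, 2010.
- M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.
- M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.
- I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- A. Painsky and M. Feder. Robust universal inference. *Entropy* 23, 2021.
- J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory* 42, 1996.
- Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
- J. Takeuchi and A. Barron. Robustly minimax codes for universal data compression. *Symposium on Information Theory and Its Applications*, 1998.
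- J. Takeuchi and A. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
- S. Vituri and M. Feder. Misspecified universal learning. arXiv:2605.10282, 2026.

## Appendix A. Technical results for Section 2

Use the notation introduced before Lemma 6, and let $\Lambda_h=\nabla_h\log f_h^n$. We rely on the following standard properties of regular classes (Bickel et al., 1993, Propositions 2.1.1 and 2.1.2). The score has mean zero. Under $\mathbb P_0$ we have $\Lambda_0\Rightarrow G$ and, for every bounded sequence $h_n$,
$$\log(f_{h_n}^n/f_0^n)=h_n^\top\Lambda_0-\tfrac12\|h_n\|^2+o_P(1).\tag{14}$$
Under $P_\theta^{\otimes n}$, for deterministic $\theta_n'=\theta+O(n^{-1/2})$,
$$n^{-1/2}\sum_t\big(s_{\theta_n'}-s_\theta\big)(Y_t)=-\sqrt n\,J_\theta(\theta_n'-\theta)+o_P(1).\tag{15}$$

**Lemma 9.** *(a) There are $C,u<\infty$ such that, for large $n$ and every measurable $\phi\ge0$,*
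$$\int\phi\,\sup_{h\in\mathcal H}f_h^n\,d\mu^{\otimes n}\le C\sup_{h\in\mathcal H}(\mathbb E_h\phi^u)^{1/u}.$$
*(b) The supremum over $h\in\mathcal H$ of the absolute remainder in (14) tends to zero in $\mathbb P_0$-probability. If $\mathbb P_0[\mathcal A_n]\to0$, then $\sup_{h\in\mathcal H}\mathbb P_h[\mathcal A_n]\to0$.*

*Proof.* Rosenthal's inequality gives $\mathbb E_h\|\Lambda_h\|^p\le C$. Fix $p'\in(d,p)$. Apply Morrey's inequality on $\mathcal H$ to the function $h\mapsto(f_h^n)^{1/p'}$. The $p'$-th power of its Hölder norm of exponent $1-d/p'$, which includes the supremum norm, is at most
$$C\int_{\mathcal H}f_h^n\big(1+\|\Lambda_h\|^{p'}\big)\,dh .$$
Multiply by $\phi$, integrate, and use Hölder's inequality with $u=p/(p-p')$. This proves (a).

The same bound shows that the Hölder norm of $h\mapsto(f_h^n/f_0^n)^{1/p'}$ is bounded in $\mathbb P_0$-probability. So (14), applied on finite nets, gives
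$$\sup_{h\in\mathcal H}\Big|(f_h^n/f_0^n)^{1/p'}-e^{(h^\top\Lambda_0-\|h\|^2/2)/p'}\Big|\to0$$
in probability. The infimum of the exponential over $\mathcal H$ is bounded away from zero in probability, so we may take logarithms. The last claim follows from (14) and Le Cam's first lemma. ∎

**Lemma 10.** *There are estimators $\tilde\theta\in\Theta$ and $\hat\theta\in\mathbb R^d$ such that $\sup_{n,\theta}n\,\mathbb E_\theta\|\tilde\theta-\theta\|^2<\infty$ and, for every $\theta\in\Theta$, $(nJ_\theta)^{1/2}(\hat\theta-\theta)=W_\theta+o_P(1)$ under $P_\theta^{\otimes n}$.*

*Proof.* This is Le Cam's construction. If $\phi$ is $s_{\theta_0}$ truncated at a high level, then $\theta\mapsto\mathbb E_\theta\phi$ is $C^1$ with nonsingular derivative at $\theta_0$. Any two distinct parameters are separated by the probability of some event. By compactness of $\Theta^2$, finitely many such functions combine into a bounded vector-valued $\phi$ with
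$$\|\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi\|\ge c\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).$$

Take a maximal $n^{-1/2}$-separated subset of $\Theta$. Let $\tilde\theta$ be the point of this subset whose mean of $\phi$ is nearest to the sample mean of $\phi$. The moment bound follows.

Put $\hat\theta=\tilde\theta+(nJ_{\tilde\theta})^{-1}\sum_ts_{\tilde\theta}(Y_t)$. Only $O(1)$ points of the subset lie within $O(n^{-1/2})$ of $\theta$. So (15) applies with $\tilde\theta$ in place of $\theta_n'$, which gives the expansion. ∎

## Appendix B. Proof of Theorem 3

Write $k=k_n$, and call a string of $k$ consecutive letters a word.

**Lower bound.** Under $P_\theta^{\otimes n}$, two disjoint words agree with probability $e^{-kH_2}$. Two overlapping words agree with probability at most $\max_yP_\theta(y)^k\le e^{-kH_2/2}$. So some word repeats with probability at most
$$n^2e^{-kH_2}+nke^{-kH_2/2},$$
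which tends to zero if $\kappa H_2(\theta)>2$. A sequence with no repeated word is emitted with probability one by some Markov source of order $k$.

Apply Lemma 4 with $r(\theta)=d\cdot1\{\kappa H_2(\theta)>2\}$. Where $r=d$, let $\mathcal A_\theta$ be the event that $W_\theta\in A_\theta$ and no word repeats. Elsewhere let it be the sure event.

**Upper bound.** We need a replacement for Theorem 2.

**Lemma 11.** *Let $\theta_n\to\theta_0$ with $\kappa H_2(\theta_0)<2$. Suppose that, given a finite-valued $U$, the sequence $Y^n$ is Markov of order $k$, and that $\sup_nD(P_{Y^n}\|P_{\theta_n}^{\otimes n})<\infty$. Then (1) holds with $r=0$ for $Z_t=J_{\theta_n}^{-1/2}s_{\theta_n}(Y_t)$.*

*Proof.* Increasing $k$ if necessary, assume $\kappa>0$. For $t\ge k$, let $X_t$ consist of $U$ and the word ending at time $t$. Fix an integer $N$, put $m=\lfloor n/(N+3)\rfloor$, and define
$$g(x)=m^{-1/2}\,\mathbb E[\Sigma_{t+m}-\Sigma_t\,|\,X_t=x],$$
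which does not depend on $t$. Let $a$ be independent and uniform on $\{m,\dots,2m-1\}$. We claim that, for $l<N$,
$$\mathbb E\|g(X_{a+lm})-g(X_a)\|\to0 .\tag{16}$$

*The forecast $g(X_t)$ varies slowly.* Fix a small $\delta$ with $1/\delta$ an integer. Tile time by intervals of length $\delta m$, and split each interval into $1/\delta$ pieces of length $\delta^2m$, up to rounding. On an interval starting at $s$, compare $g(X_t)$ with the martingale
$$m^{-1/2}\,\mathbb E[\Sigma_{s+m}-\Sigma_s\,|\,U,Y^t].$$
By (6) and Doob's inequality, their maximal difference on the interval has mean square $O(\delta)$.

The martingale is bounded in $L^2$. By orthogonality of increments and Doob's inequality, its mean square oscillation on a piece is $O(\delta)$ on average over the pieces of the interval. Hence $g(X_t)$ has mean square oscillation $O(\delta)$ on the random piece containing $a+lm$.

*Any two given pieces share a word.* First suppose the letters are iid $P_{\theta_n}$. Let $\mathsf q\propto P_{\theta_0}^2$, so that $H(\mathsf q)+2D(\mathsf q\|P_{\theta_0})=H_2(\theta_0)$, where $H$ is Shannon entropy. Choose types of length $k$ converging to $\mathsf q$, and cut each piece into disjoint words.

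With probability tending to one, each piece contains $n^{1-\kappa D(\mathsf q\|P_{\theta_0})-o(1)}$ words of the chosen type. These words are independent and uniform on a set of size $n^{\kappa H(\mathsf q)+o(1)}$. Since $\kappa H_2(\theta_0)<2$, the square of their number exceeds this size by a power of $n$. By the birthday bound, the two pieces share a word with probability tending to one.

Bounded divergence transfers this conclusion to the actual law. At a shared word, the two values of $g(X_t)$ coincide. Letting $\delta\to0$ shows that the difference in (16) tends to zero in probability. It is bounded in $L^2$, so (16) follows.

*Conclusion.* Let $N\to\infty$ so slowly that the sum over $l<N$ of the expectations in (16) still tends to zero. Let $B_l$ be the sum over $(a+(l-1)m,\,a+lm]$, divided by $\sqrt m$. Let $\mathcal F_l$ be generated by $a$, $U$ and $Y^{a+lm}$. Then $\mathbb E[B_l|\mathcal F_{l-1}]=g(X_{a+(l-1)m})$, so by (6) and (16),
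$$W=\bar B+\sqrt N\,g(X_a)+o(1)\quad\text{in }L^1 .$$

A uniformly chosen block has divergence $O(1/N)$ from iid. So a uniformly chosen $B_l$ converges in law to $G$ and has a.u.i. squared norm.

Since $W$ and $\bar B$ are bounded in $L^2$, the last display forces $g(X_a)\to0$ in probability. The conditional mean of a uniformly chosen $B_l$ then tends to zero in probability, and also in $L^2$ by the a.u.i. property. Thus $\mathbb E\|\bar B\|^2\to d$, and Lemma 8 finishes the proof. ∎

Now repeat Lemmas 5 and 6 with Lemma 11 in place of Theorem 2. No quantization is needed, $T$ is a function of $Y^n$, and the reference law is $P_{\theta_n}^{\otimes n}$. This gives (4) and (5), with $r=0$, on cubes whose corner satisfies $\kappa H_2\le2-\eta$.

On the remaining cubes, take $T=0$ and multiply $g_n$ by $e^{d/2}$. Then (5) holds pointwise with $r=0$, at the price of a factor $e^{d/2}$ in (4). Summing over the cubes as in Section 2.2 bounds the regret by
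$$\frac d2\log\frac n{2\pi e}+\log\int_\Theta e^{\frac d21\{\kappa H_2(\theta)\ge2-2\eta\}}\sqrt{\det J_\theta}\,d\theta+c_d\lambda^{-2/3}+2\eta+o(1).$$
Let $\eta\to0$ and $\lambda\to\infty$. Since $\{\kappa H_2=2\}$ has measure zero, this matches the lower bound. ∎

## Appendix C. Open questions

- Theorem 1 identifies the exponents of the two transitions but not their windows. Is $S_n=o(\sqrt n)$ enough for regret $C_n+o(1)$? What happens at $S_n\asymp\sqrt n$ and at $S_n=n^{1-o(1)}$?
- The bet $T$ comes from the minimax theorem, so our predictor is not explicit. Is there an efficiently computable predictor with the same guarantees?
- Does the same staircase appear when the model class itself has memory, as for Markov or autoregressive families?
- If $d$ grows with $n$, the gap $\Gamma_n-C_n$ can be of leading order. How many states does a source need to claim a constant fraction of it?
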